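\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Sparse PCA in polynomial time: Sharp limits for every eigenvector and for inference on a single loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De-biased sparse PCA gives polynomial-time confidence intervals for individual loadings when the leading eigenvector $u$ has $s\ll\sqrt n$ non-zero entries. We determine what polynomial-time methods can do beyond this range, with no assumption on the other eigenvectors.

We first find the computational threshold for each individual $u$. A new algorithm is consistent for every fixed eigenvalue gap, unless $u$ is also an eigenvector, with non-vanishing eigenvalue, of a bounded matrix whose entries lie below the noise level. In particular, $n\gg(\|u\|_1/\|u\|_\infty)^2\log p$ observations suffice. Conversely, when such a matrix exists, $u$ is the leading eigenvector of a computationally hard instance. We prove this unconditionally for low-degree polynomials, and for all polynomial-time algorithms under a partite planted clique conjecture.

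We then find the polynomial-time minimax rate for a single loading. For a gap $\delta$ at a known level and $s\gg\delta\sqrt n$, it is $r=\sqrt{s/n}/\delta$ up to logarithms, whereas unrestricted estimators attain $r^2$. For polynomially small gaps the lower bound needs only the standard planted clique conjecture.
\end{abstract}

\section{Introduction}
\subsection{Background and problem}
Principal component analysis (PCA) describes a random vector through its directions of largest variance. The entries of these directions, the loadings, are what a practitioner interprets. We observe independent, identically distributed and centered vectors $X^1,\dots,X^n\in\R^p$ with $p\gg n$. Their covariance matrix $\Sigma_0$ has eigenvalues $\Lambda_1\ge\Lambda_2\ge\dots$ and a unit leading eigenvector $u$ with $s$ non-zero entries. We call the rest of $\Sigma_0$ the background, and we leave it unstructured.

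\cite{jvdg} constructed confidence intervals for individual loadings in polynomial time. They localize $u$ by a semidefinite program, refine it by a Lasso step and then remove the bias. Their theory asks for $s=o(\sqrt n/\log p)$, and for the same sparsity in the columns of an inverse Hessian matrix. With unlimited computation, however, $u$ can be estimated as soon as $s=o(n/\log p)$ \citep{vulei}. Two questions arise in the wide range between these conditions.
\begin{enumerate}
\item For which eigenvectors can the localization be done in polynomial time?
\item How accurately can a polynomial-time method estimate one loading?
\end{enumerate}
The known hardness results for sparse PCA settle neither question. They are built on eigenvectors whose non-zero entries all have size about $s^{-1/2}$. They do not treat unequal loadings, and they cannot exclude an entrywise accuracy of $s^{-1/2}$, which improves as $s$ grows.

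\subsection{Outline of methodology, results and contributions}
The answer to the first question is given by the quantity
\begin{equation}\label{h}
h_\lambda(u):=\max\{\gamma\ge0:\ E^Tu=\gamma u\ \text{ for some }E\in\R^{p\times p}\text{ with }\|E\|_\infty\le\lambda,\ \|E\|\le1\}.
\end{equation}
Here $\|E\|_\infty$ is the largest absolute entry and $\|E\|$ is the spectral norm. Thus $h_\lambda(u)$ is the largest eigenvalue that a bounded matrix with entries below $\lambda$ can attach to $u$. Lemma \ref{formula} expresses it through the ordered loadings.

Theorem \ref{upper} gives a polynomial-time estimator with
$$\Lambda_1-\hat u^T\Sigma_0\hat u\le Ch_\lambda(u),\qquad \lambda=\sqrt{\log(np)/n},$$
for every background. It is consistent for every fixed gap if $h_\lambda(u)\to0$. Theorem \ref{every} is the converse. If $h_{\lambda_0}(u)$ stays away from zero for $\lambda_0=n^{-1/2-\varepsilon}$, then some background with a fixed gap makes this particular $u$, with permuted coordinates, hard to find.

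Theorems \ref{loading} and \ref{lower} answer the second question. Suppose that $\Lambda_2\le1$ and $\Lambda_1\ge1+\delta$. Up to logarithms, the worst-case error for one loading is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $s\ll\delta\sqrt n$ & $\delta\sqrt n\ll s\ll\delta^2n$\\
\hline
unrestricted estimators & $1/(\delta\sqrt n)$ & at most $s/(\delta^2n)$\\
polynomial-time estimators & $1/(\delta\sqrt n)$ & $\sqrt{s/(\delta^2n)}$\\
\hline
\end{tabular}
\end{center}
The lower right entry is also the statistical $\ell_2$-rate for the whole vector. Beyond square-root sparsity, therefore, no efficient bias correction can make one loading easier than all loadings together. The lower bounds concern dimensions $p\gg s^2$. Apart from the one for low-degree polynomials, they rest on planted clique conjectures.

\subsection{Related literature}
For a general background, the semidefinite program of \cite{asp} is consistent when $s^2\log p=o(n)$ \citep{fantope}. \cite{kumar} reach this sample size, up to logarithms, by restarting a truncated power method. They also show that several algorithms designed for the spiked model $\Sigma_0=I+\delta uu^T$ fail outside it. Within the spiked model, large loadings are known to help in finding small ones \citep{birnbaum}, and one loading of constant size reduces the sample size to $s\log p$ \citep{cxy}. Those arguments use that every column of $\Sigma_0-I$ is a multiple of $u$. Theorem \ref{upper} recovers both sample sizes for an arbitrary background.

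Hardness of sparse PCA under the planted clique conjecture is due to \cite{br}. It was extended by \cite{wbs}, \cite{gmz} and \cite{bb19}, and low-degree bounds appear in \cite{ding}. We know of no earlier matching bounds for an arbitrary eigenvector, or for a single loading in polynomial time. The entrywise bounds of \cite{as} presuppose that the support is recovered. Inference without sparsity, under a small effective rank, is developed in \cite{kln}.

Several tools are borrowed. Algorithm \ref{search} is an approachability strategy in the sense of \cite{blackwell}, analysed with an exponential potential as in \cite{cbl}. The refinement step is modelled on the Dantzig selector \citep{ct}, and the bias correction has the form used by \cite{jvdg}. Our reduction converts bits into Gaussian variables as in \cite{mawu}, and then applies a variant of the random rotations of \cite{bb19}.

\subsection{Organization of the paper}
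Section \ref{prelim} evaluates $h_\lambda$ and introduces the localization step. Section \ref{main} contains the estimators and the main theorems. Section \ref{disc} discusses their scope, and Section \ref{proofs} contains the proofs.

\subsection{Notation}
We write $|u|_{(1)}\ge|u|_{(2)}\ge\dots$ for the ordered absolute entries of $u$, and $\langle A,B\rangle=\tr(A^TB)$. Index sets in subscripts denote subvectors and submatrices. Except in \eqref{h} and Lemma \ref{formula}, $\lambda=\sqrt{\log(np)/n}$. The positive constants $c,C$ may change from line to line. They depend only on quantities declared fixed, such as the parameter $\sigma$ below. ``With high probability'' means with probability at least $1-C/n$.

Algorithms may be randomized, and in the lower bounds they may use advice of polynomial length. As is customary for such reductions, we ignore the rounding of real numbers. Two sequences of distributions are \emph{indistinguishable} if the acceptance probabilities of every polynomial-time test differ by $o(1)$.

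\section{Preliminaries}\label{prelim}
\subsection{Eigenvectors of matrices with small entries}
Permutations and sign changes of $u$ leave $h_\lambda(u)$ unchanged. So does deleting zero entries, because $E$ may be restricted to the support of $u$. For $\lambda\le1$ the choice $E=\lambda I$ gives $\lambda\le h_\lambda(u)\le1$.

\begin{lemma}\label{formula}
Let $u$ be a unit vector with $s$ non-zero entries, and put
$$\bar h_\lambda(u):=\min_{1\le k\le s}\ \min_{u'\in\R^p}\ \frac{\lambda\|u'\|_1+\|u-u'\|_2/\sqrt k}{|u|_{(k)}}.$$
Then
$$\frac{\bar h_\lambda(u)}{\sqrt{1+\log_2s}}\ \le\ h_\lambda(u)\ \le\ \bar h_\lambda(u)\ \le\ \lambda\frac{\|u\|_1}{\|u\|_\infty}.$$
\end{lemma}

Since $\|u\|_1\|u\|_\infty\ge1$, the last expression is at most $\lambda\|u\|_1^2\le\lambda s$. These larger quantities are the ones in the usual analysis of the semidefinite program.

\subsection{Localization: first step estimator}
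\begin{condition}[Sub-Gaussian design]\label{design}
For a known, fixed $\sigma\ge1$ and all unit vectors $a$, we have $\E\exp\{(a^TX^1)^2/\sigma^2\}\le2$.
\end{condition}
By Jensen's inequality this implies $\Lambda_1\le\sigma^2$.

The idea is to try to invert the singular matrix $\Lambda_1I-\Sigma_0$. Suppose that a bounded matrix $W$ satisfied $(\Lambda_1I-\Sigma_0)W\approx\tau I$ entrywise, up to the noise level. The residual would then be a matrix as in \eqref{h}, with eigenvalue $\tau$. This is impossible if $\tau\gg h_\lambda(u)$. The following algorithm constructs such a $W$ unless it meets a direction of nearly maximal variance. Hence it must meet one.

\begin{algo}[Online inversion]\label{search}\mbox{}\\
\textbf{Input:} a symmetric matrix $K$, a number $\tau>0$, and observations $X^1,\dots,X^m$ with $m=\lfloor n/4\rfloor$.\\
Set $S_0=0\in\R^{p\times p}$. For $t=1,\dots,m$:
\begin{enumerate}
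\item Form $Z_t=\sinh(\lambda S_{t-1})$ entry by entry.
\item Compute a full singular value decomposition $Z_t=\sum_{i=1}^pd_ia_iv_i^T$. Record $a_1,\dots,a_p$ and put $W_t=\sum_{i=1}^pa_iv_i^T$.
\item Set $S_t=S_{t-1}+\tau I-\{K-X^t(X^t)^T\}W_t$.
\end{enumerate}
\textbf{Output:} the recorded unit vectors, and $\bar W=m^{-1}\sum_tW_t$.
\end{algo}

Each $W_t$ is orthogonal, so $\|\bar W\|\le1$.

\begin{lemma}\label{alternative}
Assume Condition \ref{design} and $\lambda\le c$. Let $K$ and $\tau$ be non-random, with $\|K\|+\tau\le2\sigma^2+3$. With high probability, either some recorded vector $a$ satisfies $a^T(K-\Sigma_0)a<\tau$, or
$$\|\tau I-(K-\Sigma_0)\bar W\|_\infty\le C\lambda.$$
\end{lemma}

\section{Main results}\label{main}
\subsection{Methodology and de-biasing}
Split the sample into four parts of size $m$, with sample covariance matrices $\hat\Sigma_1,\dots,\hat\Sigma_4$. Let $\mathcal G$ be the set of multiples of $\lambda$ in $(0,\sigma^2+1]$, and let $C_0$ be a sufficiently large constant.

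\begin{algo}[Sparse PCA by online inversion]\label{spca}\mbox{}\\
\textbf{Input:} the first two parts of the sample.
\begin{enumerate}
\item For all $\ell,\tau\in\mathcal G$, run Algorithm \ref{search} on the first part with $K=\ell I$. Let $\mathcal A$ be the set of all recorded vectors.
\item For all $a\in\mathcal A$ and $\ell,\kappa\in\mathcal G$, solve the linear program
\begin{equation}\label{lp}
\min\|x\|_1\quad\text{subject to}\quad\|(\ell I-\hat\Sigma_1)x\|_\infty\le C_0\lambda,\quad a^Tx=\kappa .
\end{equation}
Let $\mathcal B$ consist of $\mathcal A$ and one normalized solution $x/\|x\|_2$ of each feasible program.
\item Let $\hat u$ maximize $y^T\hat\Sigma_2y$ over $y\in\mathcal B$, and let $\hat\Lambda$ be the maximum.
\end{enumerate}
\textbf{Output:} $\hat u$, $\hat\Lambda$.
\end{algo}

The running time is polynomial in $n$ and $p$. Neither the sparsity nor the gap is an input.

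For individual loadings we work in the class $\mathcal P(s,\delta)$, where $0<\delta\le1$. It consists of the distributions that satisfy Condition \ref{design} and
$$\|u\|_0\le s,\qquad \Lambda_2\le1,\qquad\Lambda_1\ge1+\delta .$$
The known level $1$ lets an algorithm recognize whether it has found the leading component. If it has not, then all loadings must be small, and zero is a good estimate.

\begin{algo}[De-biased loadings]\label{debias}\mbox{}\\
\textbf{Input:} the sample, $s$ and $\delta$.
\begin{enumerate}
\item Run Algorithm \ref{spca}. If $\max_{a\in\mathcal A}a^T\hat\Sigma_2a<1+\delta/2$, return $\hat b=0$.
\item Otherwise keep the $s$ entries of $\hat u$ that are largest in absolute value, and normalize to obtain $\tilde u$.
\item Run Algorithm \ref{search} on the third part with $K=\hat\Lambda I+\delta\tilde u\tilde u^T$ and $\tau=\delta/2$. Put $\hat\Theta=\bar W/\tau$.
\item Compute $\hat b=\tilde u-\hat\Theta^T(\hat\Lambda\tilde u-\hat\Sigma_4\tilde u)$ and clip its entries to $[-1,1]$.
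\end{enumerate}
\textbf{Output:} $\hat b$.
\end{algo}

\subsection{Theoretical results}
We begin with the guarantee for Algorithm \ref{spca}. Its first part needs neither sparsity nor a gap.

\begin{theorem}\label{upper}
Under Condition \ref{design}, with high probability,
$$\Lambda_1-\hat u^T\Sigma_0\hat u\le Ch_\lambda(u).$$
If moreover $\|u\|_0\le s$ and $\Lambda_1-\Lambda_2\ge C\{h_\lambda(u)+\sqrt s\lambda\}$, then with high probability
$$\min_\pm\|\hat u\pm u\|_2\le\frac{C\sqrt s\lambda}{\Lambda_1-\Lambda_2}.$$
\end{theorem}

For a fixed gap and $p\ge n$, the rate $\sqrt{s\log p/n}$ is therefore attained in polynomial time once
$$n\ge C\{s+(\|u\|_1/\|u\|_\infty)^2\}\log p.$$

The converse statements use two conjectures. Write $G(N,1/2)$ for the graph on $N$ vertices whose edges are present independently with probability $1/2$.

\begin{condition}[Planted clique]\label{pc}
Fix $\varepsilon>0$ and let $k\le N^{1/2-\varepsilon}$. Then $G(N,1/2)$ is indistinguishable from the same graph with a clique added on $k$ uniformly chosen vertices.
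\end{condition}

\begin{condition}[Partite planted clique]\label{ppc}
Fix $\varepsilon>0$. Let $V_1,\dots,V_k$ be a known partition of the $N$ vertices with $\sum_i1/|V_i|\le N^{-\varepsilon}$. Then $G(N,1/2)$ is indistinguishable from the same graph with a clique added on one independently and uniformly chosen vertex from each part.
\end{condition}

Condition \ref{pc} is the standard conjecture. Condition \ref{ppc} belongs to the family of secret leakage conjectures of \cite{bb20}, and for parts of equal size it is their $k$-partite conjecture. We do not claim that it follows from Condition \ref{pc}.

\begin{theorem}\label{every}
Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1]$. Let $u=u_n\in\R^p$ be any unit vectors, with $s=s_n$ non-zero entries, such that
$$h_{\lambda_0}(u)\ge\gamma\ \text{ for }\lambda_0=n^{-1/2-\varepsilon},\qquad n^{2\varepsilon}(n+s^2)\le p\le n^{O(1)}.$$
For large $n$ there are a diagonal covariance matrix $\Psi\preceq I$ and a random covariance matrix $\Sigma_0$ with the following properties. The leading eigenvector of $\Sigma_0$ is a permutation of $u$, and
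$$\Lambda_1=1+\gamma^2/40,\qquad\Lambda_2\le1+\gamma^2/80.$$
Let $P$ be the law of $2n$ draws from $\mathcal N(0,\Sigma_0)$, averaged over $\Sigma_0$, and let $Q$ be the law of $2n$ draws from $\mathcal N(0,\Psi)$.
\begin{enumerate}
\item[(a)] Uniformly over polynomials $f$ of degree at most $n^\varepsilon$,
$$|\E_Pf-\E_Qf|\le o(1)\sqrt{\operatorname{var}_Qf}.$$
\item[(b)] Under Condition \ref{ppc}, $P$ and $Q$ are indistinguishable, and no polynomial-time estimator based on $n$ observations is consistent for the leading eigenvector of $\Sigma_0$.
\end{enumerate}
\end{theorem}

Up to a factor $n^\varepsilon$ in $\lambda$, the condition $h_\lambda(u)\to0$ is thus necessary and sufficient for polynomial-time consistency over all backgrounds and all fixed gaps. When $s\log p=o(n)$, exhaustive search solves the instances of Theorem \ref{every}, so the obstruction is purely computational. The next example shows that it can be caused by the background.

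\begin{example}
Let $p=n^3$. Let $u$ have one entry $n^{-0.2}$, then $\lfloor\sqrt n\rfloor$ entries $n^{-0.27}$, and $\lfloor n^{0.9}\rfloor$ equal positive entries that carry the remaining mass.

The spiked model $\Sigma_0=I+uu^T$ is easy. The diagonal reveals the first group, since $n^{-0.4}\gg\lambda$. Covariances with this variable reveal the second group, since $n^{-0.47}\gg\lambda$. Covariances with the normalized sum of the second group reveal the third, again at level $n^{-0.47}$.

Now let $z$ be the unit vector with equal positive entries on the third group. The matrix $E=zu^T$ shows that $h_{\lambda_0}(u)\ge z^Tu\to1$ for $\lambda_0=n^{-0.6}$. By Theorem \ref{every}, the same eigenvector is hard to find against a general background.
\end{example}

We turn to individual loadings, and write $r:=\sqrt s\lambda/\delta$.

\begin{theorem}\label{loading}
For every distribution in $\mathcal P(s,\delta)$, Algorithm \ref{debias} satisfies with high probability
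\begin{equation}\label{slow}
\min_\pm\|\hat b\pm u\|_\infty\le Cr.
\end{equation}
If $\|u\|_\infty\ge Cr$, which always holds when $s\le c\delta/\lambda$, then with high probability
\begin{equation}\label{fast}
\min_\pm\|\hat b\pm u\|_\infty\le C(\lambda/\delta+r^2).
\end{equation}
Without a restriction on running time, \eqref{fast} is attainable on all of $\mathcal P(s,\delta)$.
\end{theorem}

No condition on the inverse Hessian is involved. Our last result shows that a polynomial-time method cannot improve on \eqref{slow}, even for one prespecified coordinate.

\begin{theorem}\label{lower}
Fix $\varepsilon>0$ and $\sigma\ge4$, and suppose that
$$n^{1/2+\varepsilon}\delta\le s\le n\delta^2,\qquad n+n^\varepsilon s^2/\delta\le p\le n^{O(1)}.$$
Assume either Condition \ref{pc} and $\delta\le n^{-\varepsilon}$, or Condition \ref{ppc} and $\delta\le1$. Then for every polynomial-time estimator $\tilde b_1$ and all large $n$, some Gaussian distribution in $\mathcal P(s,\delta)$ satisfies
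$$\mathbb P\Big(\big|\tilde b_1-|u_1|\big|>\frac{1}{50\log^2n}\cdot\frac1\delta\sqrt{\frac sn}\Big)>\frac13 .$$
\end{theorem}

The midpoint of a confidence interval is an estimator. Hence a polynomial-time $95\%$ interval for $|u_1|$ that is valid over $\mathcal P(s,\delta)$ must have worst-case length of order $r$, up to logarithms. The intervals $|\hat b_j|\pm Cr$ attain this length simultaneously for all $j$.

In the hard instances, $\Sigma_0-I$ has rank at most two and is supported on at most $s$ coordinates. The inverse Hessian of \cite{jvdg} then has $s$-sparse columns, so assuming such sparsity would not remove the barrier.

\section{Discussion}\label{disc}
The sparsity of $u$ does not by itself determine the computational cost of sparse PCA. The deciding question is whether a matrix with entries below the noise level can have $u$ as an eigenvector. For a single loading the consequence is a dichotomy. Once some loading exceeds $Cr$, all loadings can be estimated efficiently to accuracy $\lambda/\delta+r^2$. Loadings slightly below $r$ may be invisible to every efficient method.

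The results have three limitations. The lower bounds require $p\gg s^2$, and in smaller dimensions spectral methods can do better. The intervals from Theorem \ref{loading} are conservative, since we prove rates and not a limiting distribution. Finally, the algorithms were designed for a short analysis. They run in polynomial time but are not practical as stated.

\section{Proofs}\label{proofs}
The standard bounds (B1)--(B3) are stated in Section \ref{prob}.

\subsection{Proofs for Section \ref{prelim}}
\begin{proof}[Proof of Lemma \ref{formula}]
Let $E$ and $\gamma$ be as in \eqref{h}. Let $w$ equal $\operatorname{sign}(u_i)$ on the $k$ largest coordinates of $u$, and zero elsewhere. For any $u'$,
$$\gamma k|u|_{(k)}\le\gamma u^Tw=u'^TEw+(u-u')^TEw\le\lambda k\|u'\|_1+\sqrt k\|u-u'\|_2 .$$
Hence $h_\lambda\le\bar h_\lambda$. The choice $k=1$, $u'=u$ gives the last inequality of the lemma.

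For the first inequality, let $k\le s$ be a power of two. By norm duality there is a vector $z_k$ with $\|z_k\|_\infty\le\lambda$, $\|z_k\|_2\le k^{-1/2}$ and
$$z_k^Tu=\min_{u'}\{\lambda\|u'\|_1+\|u-u'\|_2/\sqrt k\}\ge\bar h_\lambda|u|_{(k)}.$$
If $u_i\ne0$ has rank in $[k,2k)$, let the $i$-th column of $E$ be $z_k\,\bar h_\lambda u_i/(z_k^Tu)$. Let the other columns be zero. The multiplier of $z_k$ is at most one in absolute value. Therefore $\|E\|_\infty\le\lambda$, and each dyadic block contributes at most one to the squared Frobenius norm. Also $E^Tu=\bar h_\lambda u$. It remains to divide $E$ by $\sqrt{1+\log_2s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{alternative}]
Put $G_t=S_t-S_{t-1}$. The matrix $W_t$ depends only on $X^1,\dots,X^{t-1}$, so the conditional mean of $G_t$ given the past is
$$\bar G_t=\tau I-(K-\Sigma_0)W_t.$$
Each entry of $G_t$ is a bounded term plus the product of two projections of $X^t$ on unit vectors determined by the past. Consequently $\E[\exp(|(G_t)_{ij}|/C)\mid\text{past}]\le2$.

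Let $\mathcal E_t$ be the event that all vectors recorded in rounds $1,\dots,t$ satisfy $a^T(K-\Sigma_0)a\ge\tau$. It is determined by $X^1,\dots,X^{t-1}$. Since $\tr Z_t\le\sum_id_i$, on $\mathcal E_t$ we have
\begin{equation}\label{drift}
\langle Z_t,\bar G_t\rangle=\tau\tr Z_t-\sum_id_i\,a_i^T(K-\Sigma_0)a_i\le0 .
\end{equation}
Define $\Phi_t=\sum_{i,j}\cosh(\lambda(S_t)_{ij})$. Taylor's formula gives
$$\cosh(x+y)\le\cosh x+y\sinh x+y^2e^{|y|}\cosh x.$$
For $\lambda\le c$ it follows that
$$\E[\Phi_t\mid\text{past}]\le(1+C\lambda^2)\Phi_{t-1}+\lambda\langle Z_t,\bar G_t\rangle .$$
By \eqref{drift} and $\mathcal E_t\subseteq\mathcal E_{t-1}$,
$$\E[\Phi_m1_{\mathcal E_m}]\le p^2e^{C\lambda^2n}\le(np)^C.$$
Markov's inequality shows that, with high probability, either $\mathcal E_m$ fails or $\exp(\lambda\|S_m\|_\infty)\le2\Phi_m\le(np)^C$. In the second case $\|S_m/m\|_\infty\le C\lambda$. By (B1) and a union bound, $\|S_m/m-m^{-1}\sum_t\bar G_t\|_\infty\le C\lambda$ with high probability. Finally, $m^{-1}\sum_t\bar G_t=\tau I-(K-\Sigma_0)\bar W$.
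\end{proof}

\subsection{Proofs for Section \ref{main}}
\subsubsection{Upper bounds}
We may assume $\lambda\le c$, since otherwise the claims hold trivially after enlarging $C$. Put $M=\Lambda_1I-\Sigma_0$. Then
$$Mu=0,\qquad M\succeq(\Lambda_1-\Lambda_2)(I-uu^T).$$
The set $\mathcal B$ has at most $(np)^C$ elements and is independent of $\hat\Sigma_2$. By (B1), with high probability, all $y\in\pm\mathcal B$ satisfy
\begin{equation}\label{holdout}
|y^T(\hat\Sigma_2-\Sigma_0)y|\le C\lambda,\qquad|(y-u)^T(\hat\Sigma_2-\Sigma_0)(y+u)|\le C\lambda\|y-u\|_2 .
\end{equation}

\begin{lemma}\label{refine}
Let $\|u\|_0\le s$ and $\delta'\ge C\sqrt s\lambda$. With high probability the following holds. If some $a\in\mathcal A$ has $a^T\Sigma_0a\ge\Lambda_2+\delta'$, then
$$\min_\pm\|\hat u\pm u\|_2\le C\sqrt s\lambda/\delta',\qquad|\hat\Lambda-\Lambda_1|\le C(\lambda+s\lambda^2/\delta').$$
\end{lemma}

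\begin{proof}
We work on the event where \eqref{holdout} and (B2) hold and $\|(\hat\Sigma_1-\Sigma_0)u\|_\infty\le(C_0-1)\lambda$. Choose the sign of $u$ so that $a^Tu\ge0$. From $a^T\Sigma_0a\le\Lambda_2+(\Lambda_1-\Lambda_2)(a^Tu)^2$ we get
\begin{equation}\label{overlap}
(\Lambda_1-\Lambda_2)(a^Tu)^2\ge\delta'.
\end{equation}
In particular $a^Tu\ge\lambda$. Hence there are $\kappa,\ell\in\mathcal G$ with $a^Tu/2\le\kappa\le a^Tu$ and $|\ell-\Lambda_1|\le\lambda$. The vector $x^*=\kappa u/(a^Tu)$ has norm in $[1/2,1]$ and is feasible for \eqref{lp}.

Let $x$ be the computed solution and $d=x-x^*$. Since $\|x\|_1\le\|x^*\|_1$ and $x^*$ is $s$-sparse, $\|d\|_1\le2\sqrt s\|d\|_2$. Since $a^Td=0$, we have $(u^Td)^2\le\{1-(a^Tu)^2\}\|d\|_2^2$. With \eqref{overlap} this gives $d^TMd\ge\delta'\|d\|_2^2$. On the other hand,
\begin{align*}
d^TMd&=d^T(\ell I-\hat\Sigma_1)d+(\Lambda_1-\ell)\|d\|_2^2+d^T(\hat\Sigma_1-\Sigma_0)d\\
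&\le4C_0\sqrt s\lambda\|d\|_2+\tfrac12\delta'\|d\|_2^2 .
\end{align*}
Thus $\|d\|_2\le8C_0\sqrt s\lambda/\delta'\le1/4$ and $x^TMx=d^TMd\le Cs\lambda^2/\delta'$. As $\|x\|_2\ge1/4$, the vector $y=x/\|x\|_2\in\mathcal B$ satisfies $y^TMy\le Cs\lambda^2/\delta'$.

Every unit vector $z$ with $z^Tu\ge0$ satisfies $\|z-u\|_2^2\le2z^TMz/\delta'$. We apply this to $y$ and $\hat u$, with suitable signs. The inequality $\hat u^T\hat\Sigma_2\hat u\ge y^T\hat\Sigma_2y$ and the second bound in \eqref{holdout} give
$$\hat u^TM\hat u\le y^TMy+\frac{C\lambda}{\sqrt{\delta'}}\Big(\sqrt{\hat u^TM\hat u}+\sqrt{y^TMy}\Big).$$
Hence $\hat u^TM\hat u\le Cs\lambda^2/\delta'$, which proves the first claim. The second follows from the first bound in \eqref{holdout}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $\ell\in\mathcal G$ with $|\ell-\Lambda_1|\le\lambda$. For $\tau\in\mathcal G$, consider the run with $K=\ell I$ and put $E=\tau I-M\bar W$. Then $E^Tu=\tau u$. Under the second alternative of Lemma \ref{alternative},
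$$\|E\|_\infty\le C_1\lambda,\qquad\|E\|\le C_1,$$
where $C_1$ does not depend on $\tau$. By \eqref{h}, this forces $\tau\le C_1h_\lambda(u)$.

Let $\tau$ be the smallest element of $\mathcal G$ that exceeds $C_1h_\lambda(u)$. For this $\tau$ the first alternative holds with high probability, so some $a\in\mathcal A$ has $a^T\Sigma_0a>\ell-\tau$. Since $\lambda\le h_\lambda(u)$,
\begin{equation}\label{found}
\max_{a\in\mathcal A}a^T\Sigma_0a\ge\Lambda_1-Ch_\lambda(u).
\end{equation}
If no such $\tau$ exists, then $C_1h_\lambda(u)\ge\sigma^2\ge\Lambda_1$ and \eqref{found} is trivial. The first claim follows from \eqref{found} and \eqref{holdout}. The second follows from \eqref{found} and Lemma \ref{refine} with $\delta'=(\Lambda_1-\Lambda_2)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loading}]
Because of the clipping we may assume $r\le c$, and hence $\lambda\le c\delta$.

If $\|u\|_\infty\ge Cr$, Lemma \ref{formula} gives $h_\lambda(u)\le\delta/C$. For large $C$, \eqref{found} then yields an $a\in\mathcal A$ with $a^T\Sigma_0a\ge1+3\delta/4$. By \eqref{holdout}, the algorithm does not stop in Step 1. Consequently, whenever it returns zero in Step 1, its error is $\|u\|_\infty\le Cr$.

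Suppose that it does not stop. By \eqref{holdout}, Lemma \ref{refine} applies with $\delta'=\delta/4$. Truncation and normalization increase the distance to the $s$-sparse unit vector $u$ by a factor of at most four. For the appropriate sign of $u$, the vector $d=\tilde u-u$ therefore satisfies
$$\|d\|_2\le Cr,\qquad\|d\|_1\le C\sqrt sr,\qquad|\hat\Lambda-\Lambda_1|\le C(\lambda+\delta r^2).$$
We have $M+\delta uu^T\succeq\delta I$. The matrix $\tilde M:=K-\Sigma_0$ of Step 3 differs from $M+\delta uu^T$ by at most $C\delta r$ in spectral norm, so $\tilde M\succeq(\delta/2)I$. Apply Lemma \ref{alternative} conditionally on the first two parts of the sample. Its first alternative is impossible, and hence
$$\|I-\tilde M\hat\Theta\|_\infty\le C\lambda/\delta,\qquad\|\hat\Theta\|\le2/\delta .$$
Since $\tilde u^Td=\|d\|_2^2/2$,
$$(\hat\Lambda I-\Sigma_0)\tilde u=\tilde Md-\tfrac\delta2\|d\|_2^2\,\tilde u+(\hat\Lambda-\Lambda_1)u.$$
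Before clipping we thus have
$$\hat b-u=(I-\tilde M\hat\Theta)^Td+\tfrac\delta2\|d\|_2^2\,\hat\Theta^T\tilde u-(\hat\Lambda-\Lambda_1)\hat\Theta^Tu+\hat\Theta^T(\hat\Sigma_4-\Sigma_0)\tilde u .$$
In supremum norm, the first two terms are at most $Cr^2$ and the third is at most $C(\lambda/\delta+r^2)$. The fourth is at most $C\lambda/\delta$ by (B1), applied conditionally on the first three parts. Clipping does not increase the error. This proves \eqref{fast}, and also \eqref{slow}, because $\lambda/\delta+r^2\le2r$. If $s\le c\delta/\lambda$, then $\|u\|_\infty\ge s^{-1/2}\ge Cr$.

For the unrestricted estimator, add to $\mathcal A$ a maximizer $a$ of $a^T\hat\Sigma_1a$ over $s$-sparse unit vectors. By (B2), $a^T\Sigma_0a\ge\Lambda_1-C\sqrt s\lambda\ge1+3\delta/4$. The algorithm then does not stop in Step 1, and the argument above applies.
\end{proof}

\subsubsection{From graphs to Gaussian samples}
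Both reductions produce covariance matrices of the form
$$\Sigma_\omega(B,D):=\begin{pmatrix}I&B^T\\B&\omega I+BB^T+DD^T\end{pmatrix},\qquad\omega\in\{1/2,1\}.$$

\begin{lemma}\label{reduction}
Let $N\le n^{O(1)}$ and $n\le n'\le n^{O(1)}$. Split the $N$ vertices into known classes $R_1,R_2,R_3$. Let $B^*\in\R^{R_3\times R_1}$ and $D^*\in\R^{R_3\times R_2}$ be known matrices with
$$\|B^*\|_\infty\le\frac1{4\sqrt{n'+|R_1|}\,\log n},\qquad\|D^*\|_\infty\le\frac1{4\sqrt{n'+|R_2|}\,\log n}.$$
There is a polynomial-time map with the following property. Suppose its input is $G(N,1/2)$ with a clique added on a set $\mathcal K$, possibly empty. Then its output is within total variation distance $o(1)$, uniformly in $\mathcal K$, of $n'$ independent draws from $\mathcal N(0,\Sigma_\omega(B,D))$. Here $B$ and $D$ agree with $B^*$ and $D^*$ where both indices lie in $\mathcal K$, and vanish elsewhere.
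\end{lemma}

\begin{proof}
Let $\mu=1/\log n$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Under this law, the event $\{\varphi_\mu\le3\varphi_0/2\}$ has probability at least $1-\exp(-c\log^2n)$. Let $Q_1$ be the law conditioned on that event. Its density is at most $2\varphi_0$, so $Q_0=2\mathcal N(0,1)-Q_1$ is a probability measure. Both can be sampled by rejection.

For $i=1,2$, replace each edge indicator $e$ between $R_i$ and $R_3$ by a draw from $Q_e$. Up to $o(1)$ in total variation, the results are independent Gaussian variables of unit variance. Their mean is $\mu$ on pairs inside $\mathcal K$ and zero elsewhere.

Multiplying such a variable by a known $x\in[-1,1]$ and adding $\mathcal N(0,1-x^2)$ noise multiplies its mean by $x$ and preserves its variance. Put $L_i=2\sqrt{n'+|R_i|}$. The bounds on $B^*$ and $D^*$ therefore let us form matrices $Y_1,Y_2$ with independent unit-variance Gaussian entries and
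$$\E Y_1=\sqrt{2/\omega}\,L_1B^T,\qquad\E Y_2=\sqrt{2/\omega}\,L_2D^T.$$

Draw independent standard Gaussian matrices $G_i\in\R^{n'\times R_i}$ and $N_i\in\R^{n'\times R_3}$. By (B3), $\|G_i\|\le L_i$ with probability $1-o(1)$. On that event put
$$Y=\sqrt{\omega/2}\,\sum_{i=1}^2\big\{G_iY_i/L_i+(I-G_iG_i^T/L_i^2)^{1/2}N_i\big\}.$$
Given $G_1$ and $G_2$, the matrix $Y-G_1B^T-G_2D^T$ has independent $\mathcal N(0,\omega)$ entries. The rows of $(G_1,Y)$ are the required sample.
\end{proof}

Below, the output is padded to dimension $p$ with independent $\mathcal N(0,1)$ coordinates.

\subsubsection{Hardness for every eigenvector}
\begin{proof}[Proof of Theorem \ref{every}]
\emph{Step 1: a covariance matrix with leading eigenvector $u$.}
Restrict to the support of $u$. After rescaling, there is a matrix $E$ with $E^Tu=\gamma u$, $\|E\|_\infty\le\lambda_0$ and $\|E\|\le1$. Put
$$\eta=n^{-1/2-\varepsilon/2},\qquad\alpha=\gamma^2/40,\qquad H=\{i:u_i^2>\eta\},$$
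and let $T$ be the rest of the support.

We have $|H|\le1/\eta$. Hence the rows and columns of $E_{HH}$ have $\ell_1$-norm at most $\lambda_0/\eta=n^{-\varepsilon/2}\le\gamma/2$. The spectral norm of $(\gamma I-E_{HH})^{-1}$ and the $\ell_1$-norms of its columns are therefore at most $2/\gamma$. Define
$$B=\alpha E_{TH}(\gamma I-E_{HH})^{-1}.$$
The coordinates in $H$ of the equation $E^Tu=\gamma u$ read $(E_{TH})^Tu_T=(\gamma I-E_{HH})^Tu_H$. Thus
$$B^Tu_T=\alpha u_H,\qquad\|B\|\le2\alpha/\gamma,\qquad\|B\|_\infty\le\lambda_0 .$$
It follows that $\|u_H\|_2\le2\|u_T\|_2/\gamma$, and so $\|u_T\|_2^2\ge\gamma^2/5$. Let
$$g=(\tfrac12+\alpha)u_T-(1+\alpha)Bu_H.$$
Then
$$g^Tu_T\ge\frac{\gamma^2}{10}-2\alpha=\frac{\gamma^2}{20},\qquad\|g\|_\infty\le\sqrt\eta+2\lambda_0\sqrt{|H|}\le2\sqrt\eta .$$
Define
$$\Sigma_u=\begin{pmatrix}I&B^T\\B&\frac12I+BB^T+gg^T/(g^Tu_T)\end{pmatrix}.$$
Direct multiplication gives $\Sigma_uu=(1+\alpha)u$. Without the rank-one term in $g$, the quadratic form of $\Sigma_u$ at $(x,y)$ is
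$$\|x+B^Ty\|_2^2+\tfrac12\|y\|_2^2\le(1+\tfrac\alpha2)\|x\|_2^2+\big\{(1+\tfrac2\alpha)\|B\|^2+\tfrac12\big\}\|y\|_2^2 .$$
The expression in braces is at most $12\alpha/\gamma^2+1/2<1$. By interlacing, the second eigenvalue of $\Sigma_u$ is at most $1+\alpha/2$.

\emph{Step 2: random placement.}
To each $i\in H$ assign a block $V_i$ of $\lceil n^{1/2+3\varepsilon/4}\rceil$ coordinates. To each $i\in T$ assign a block $V_i$ of $\lceil sn^{\varepsilon/4}\rceil$ coordinates. The assumption on $p$ allows the blocks to be disjoint, and
\begin{equation}\label{sparseparts}
\sum_{i\in H\cup T}1/|V_i|\le2n^{-\varepsilon/4}.
\end{equation}
Let $\Psi$ be diagonal, with entries $1/2$ on the blocks of $T$ and $1$ elsewhere. Choose one coordinate from each block, uniformly and independently. Let $\Sigma_0$ be $\Psi$ with the submatrix on the chosen coordinates replaced by $\Sigma_u$. It has the stated eigenvector and eigenvalues.

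\emph{Step 3: proof of (a).}
Put $\Delta=\Psi^{-1/2}\Sigma_0\Psi^{-1/2}-I$. Since $\|BB^T\|_\infty\le\lambda_0^2|H|\le\eta$, Step 1 gives $\|\Delta\|_\infty\le C\eta$.

We use the Hermite expansion of the likelihood ratio $L_\Delta$ of the whitened sample, as in \cite{bbkmw}. Its components of odd degree vanish, and its component of degree $2d$ is a homogeneous polynomial of degree $d$ in $\Delta$. For small matrices $\Delta,\Delta'$, a Gaussian integral gives $\E_Q[L_\Delta L_{\Delta'}]=\det(I-\Delta\Delta')^{-n}$. Hence, for all $\Delta,\Delta'$, the inner product of the components of degree $2d$ is the coefficient $c_d$ of $z^d$ in
$$\det(I-z\Delta\Delta')^{-n}=\exp\Big\{n\sum_{k\ge1}\frac{z^k}k\tr(\Delta\Delta')^k\Big\}.$$
Let $\Delta'$ be an independent copy of $\Delta$. By the Cauchy--Schwarz inequality,
$$(\E_Pf-\E_Qf)^2\le\operatorname{var}_Q(f)\;\E\sum_{1\le d\le n^\varepsilon}c_d .$$

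Let $j$ be the number of coordinates chosen in both placements. Only these coordinates enter the traces, so $|\tr(\Delta\Delta')^k|\le(Cj\eta)^{2k}$. Compare coefficients with $\{1-z(Cj\eta)^2\}^{-n}$, and use $n\eta^2=n^{-\varepsilon}$. For $1\le d\le n^\varepsilon$ this gives
$$|c_d|\le\frac{(Cj^2n^{-\varepsilon})^d}{d!}\le\frac{(Cj^2)^d}{(d!)^2}.$$
Therefore $\sum_{1\le d\le n^\varepsilon}|c_d|\le e^{Cj}-1$. By \eqref{sparseparts}, $j$ is a sum of independent Bernoulli variables with $\E j\to0$. Hence $\E e^{Cj}\le\exp(e^C\E j)\to1$, which proves (a).

\emph{Step 4: proof of (b).}
Let $R_1=\bigcup_{i\in H}V_i$ and $R_3=\bigcup_{i\in T}V_i$. Let $R_2$ consist of $k=\lceil n^{1/2-\varepsilon/4}\rceil$ further parts, each of size $\lceil\sqrt n\rceil$. By \eqref{sparseparts}, this partition is covered by Condition \ref{ppc}.

Give $B^*$ the value $B_{ij}$ on $V_i\times V_j$. Give $D^*$ the value $g_i/\sqrt{k\,g^Tu_T}$ on $V_i\times R_2$. Then
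$$\|B^*\|_\infty\le n^{-1/2-\varepsilon},\quad|R_1|\le2n^{1+5\varepsilon/4},\qquad\|D^*\|_\infty\le Cn^{-1/2-\varepsilon/8},\quad|R_2|\le n.$$
Hence Lemma \ref{reduction} applies with $n'=2n$ and $\omega=1/2$. Up to $o(1)$, it maps the graph without a clique to $Q$ and the graph with a clique to $P$. Thus $P$ and $Q$ are indistinguishable.

Suppose that a consistent polynomial-time estimator existed. Compute it from the first $n$ observations, normalize it, and evaluate the sample variance along it on the other $n$. The result is $1+\alpha+o_P(1)$ under $P$ and at most $1+o_P(1)$ under $Q$. This would distinguish $P$ from $Q$.
\end{proof}

\subsubsection{Hardness for a single loading}
\begin{proof}[Proof of Theorem \ref{lower}]
Put
$$L=\log n,\quad J=\lceil L^2\rceil,\quad n'=nJ,\quad w=\frac1{6L\sqrt{n'}},\quad\rho=\frac{144L^2\delta}s,\quad r_0=\frac1\delta\sqrt{\frac sn}.$$
The assumptions give $r_0\le1$, $s\ge n^{2\varepsilon}$, $\rho n'\to\infty$ and $\rho^2n'\le n^{-\varepsilon}$ for large $n$.

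\emph{Step 1: the graph.}
We choose a hard clique problem and classes with $|R_1|,|R_2|\le n'$ and $|R_1|+|R_3|\le p$, such that the counts $k_i=|\mathcal K\cap R_i|$ satisfy
\begin{equation}\label{counts}
k_1/L\to1,\qquad k_2/(\rho n')\to1,\qquad2k_3/s\to1\qquad\text{in probability.}
\end{equation}

Under Condition \ref{pc}, take $|R_1|=\lceil L/\rho\rceil$, $|R_2|=n'$ and $|R_3|=\lfloor s/(2\rho)\rfloor$, with a clique of size $\lceil\rho N\rceil$. Then $|R_1|\le n$ and $|R_3|\le s^2/\delta$. Since $\delta\le n^{-\varepsilon}$,
$$\rho^2N\le2\rho^2n'+\rho s/2\le n^{-\varepsilon/2},$$
so the condition applies. The counts are hypergeometric with diverging means, and Chebyshev's inequality gives \eqref{counts}.

Under Condition \ref{ppc}, let $R_1$ consist of $\lceil L\rceil$ parts of size $\lceil\sqrt n\rceil$. Let $R_2$ consist of $\lfloor\rho n'\rfloor$ parts of size $\lfloor1/\rho\rfloor$, and $R_3$ of $\lfloor s/2\rfloor$ parts of size $\lceil n^\varepsilon s\rceil$. The reciprocal part sizes sum to $O(L/\sqrt n+n^{-\varepsilon})$, and \eqref{counts} is immediate.

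\emph{Step 2: two reductions.}
Apply Lemma \ref{reduction} with $\omega=1$ and with all entries of $D^*$ equal to $w$. In reduction I take $B^*=0$. In reduction II let all entries of $B^*$ equal $w$. Without a clique, both produce samples from $\mathcal N(0,I)$.

Suppose there is a clique. The statements below hold with probability tending to one. Let $e$ and $v$ be the normalized indicator vectors of $\mathcal K\cap R_1$ and $\mathcal K\cap R_3$. By \eqref{counts},
$$\theta:=w^2k_2k_3=2\delta(1+o(1)),\qquad\beta:=w\sqrt{k_1k_3}=O(\delta r_0L^{-3/2})=o(\delta).$$
Reduction I gives $\Sigma_0=I+\theta vv^T$, and so
$$\|u\|_\infty\le2/\sqrt s\le2r_0n^{-\varepsilon}.$$
Reduction II gives
$$\Sigma_0=I+\beta(ev^T+ve^T)+(\theta+\beta^2)vv^T.$$
On the plane spanned by $e$ and $v$, the matrix $\Sigma_0-I$ has determinant $-\beta^2<0$. Hence exactly one eigenvalue of $\Sigma_0$ exceeds one. Moreover $\Lambda_1-1=2\delta(1+o(1))$ and $|v^Tu|\to1$. The eigenvector equation gives $e^Tu=\beta v^Tu/(\Lambda_1-1)$, so that
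$$\|u\|_\infty\ge\frac{|e^Tu|}{\sqrt{k_1}}=(1+o(1))\frac{w\sqrt{s/2}}{2\delta}\ge\frac{r_0}{20L^2}.$$
In both cases $\|u\|_0\le k_1+k_3\le s$, $\Lambda_2\le1$ and $1+\delta\le\Lambda_1\le4$. Since $\sigma\ge4$, both Gaussian distributions belong to $\mathcal P(s,\delta)$.

\emph{Step 3: the test.}
Suppose that, for infinitely many $n$, the estimator $\tilde b_1$ has error at most $r_0/(50L^2)$ with probability at least $2/3$ under every Gaussian distribution in $\mathcal P(s,\delta)$. Divide the $n'$ observations into $J$ batches of size $n$. For each $j$, exchange coordinates $1$ and $j$, apply the estimator to every batch, and take the median.

The class is invariant under permutations. By Hoeffding's inequality, all $p$ medians are within $r_0/(50L^2)$ of the corresponding $|u_j|$ with probability at least $1-pe^{-J/18}\to1$.

Accept if the largest median exceeds $r_0/(40L^2)$. With a clique, the acceptance probability tends to zero after reduction I and to one after reduction II. Without a clique, the two acceptance probabilities differ by $o(1)$. So one of the two reductions, followed by this test, detects the clique with advantage at least $1/2-o(1)$. This contradicts the assumed condition.
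\end{proof}

\subsection{Probabilistic bounds}\label{prob}
We used the following known results, with $m=\lfloor n/4\rfloor$.
\begin{enumerate}
\item[(B1)] Let $\xi_1,\dots,\xi_m$ be adapted random variables with $\E[\exp(|\xi_t|/C)\mid\text{past}]\le2$, and let $\lambda\le1$. For each fixed $A$ there is a constant $C'$ such that, with probability at least $1-(np)^{-A}$,
$$\Big|\frac1m\sum_t(\xi_t-\E[\xi_t\mid\text{past}])\Big|\le C'\lambda.$$
This is Bernstein's inequality for martingales \citep[Theorem 2.19]{wain}. Under Condition \ref{design} it applies to $\xi_t=(a^TX^t)(b^TX^t)$ for unit vectors $a,b$ determined by the past.
\item[(B2)] Assume Condition \ref{design} and $s\lambda^2\le C$. With high probability,
$$|d^T(\hat\Sigma_1-\Sigma_0)d|\le C\sqrt s\lambda\|d\|_2^2\quad\text{whenever }\|d\|_1\le2\sqrt s\|d\|_2.$$
See Lemmas 12 and 15 in the supplement of \cite{lw}.
\item[(B3)] A standard Gaussian $a\times b$ matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$ for all $x>0$ \citep[Theorem 6.1]{wain}.
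\end{enumerate}

\end{document}
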